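# How accurately must a strongly convergent level bundle method know the optimal value?

Claude

*Autonomous unpublished manuscript*

**Abstract** The conceptual level bundle algorithm of Bello Cruz and de Oliveira converges strongly to the solution nearest to the initial point, provided its levels tend to the optimal value and never fall below it. We determine the accuracy it can reach when the level is too low by a relative amount $\delta$. We consider unconstrained Lipschitz convex problems in Hilbert space, undamped cuts, and bundles of at most $m$ cuts from which inactive cuts are discarded. The worst-case relative error of the best iterate has exact order $(\ln(1/\delta))^{-1/(2-2^{1-m})}$, uniformly in $m$. For one cut it is asymptotic to $2/\ln(1/\delta)$, whereas Polyak's method attains $\delta$. If, for fixed $m$, only cuts from the last $m$ iterations may be kept, the order is $(\ln(1/\delta))^{-(m+1)/(2m)}$. These lower bounds hold even when only the first level is wrong. For one cut, the error obeys a Hölder bound in the plane, obeys none in dimension three, and has the full order $1/\ln(1/\delta)$ in dimension nine.

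**Keywords** Convex minimization · Level bundle method · Haugazeau's method · Inexact optimal value · Attainable accuracy

## 1 Introduction

Consider the problem

$$f^*:=\min_{x\in\mathcal H}f(x),\tag{1}$$

where $\mathcal H$ is a real Hilbert space and $f$ is convex and $L$-Lipschitz. We suppose that some solution $x_*$ lies within distance $D$ of the initial point $x_0$, with $L,D>0$.

### 1.1 Methods driven by a target value

Given a level $\bar f$, a point $x_j$ and a subgradient $g_j\in\partial f(x_j)$, define the cut

$$h_j(x):=f(x_j)-\bar f+\langle g_j,x-x_j\rangle,\qquad H_j:=\{x:h_j(x)\le0\}.$$

Polyak's method [15] sets $x_{k+1}=P_{H_k}(x_k)$. It tolerates a wrong level well: if $\bar f\le f^*$, then

$$\inf_kf(x_k)-f^*\le f^*-\bar f.\tag{2}$$

Finer aspects of its behaviour under a wrong target are studied in [10,13]. Level bundle methods [9,11] and the Polyak minorant method [6] project onto several cuts at once.

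To obtain strong convergence, Bello Cruz and Iusem [3] always project $x_0$, and they add the halfspace

$$W_k:=\{x:\langle x-x_k,x_0-x_k\rangle\le0\}.$$

This device goes back to Haugazeau [7]; see also [2,5]. Bello Cruz and de Oliveira [4] combine it with a bundle $J_k$ of at most $m$ cuts:

$$x_{k+1}=P_{X_k}(x_0),\qquad X_k:=W_k\cap\bigcap_{j\in J_k}H_j.\tag{3}$$

They prove strong convergence to the solution nearest to $x_0$ for variable levels satisfying

$$f(x_k)>f_k^{\rm lev}\ge f^*\ \text{ for all }k,\qquad f_k^{\rm lev}\to f^*.\tag{4}$$

They call this algorithm conceptual, because $f_k^{\rm lev}\ge f^*$ is difficult to guarantee.

Convergence rates for schemes like (3) with valid cuts are given in [14]. Errors in computing the projection are treated in [8] for the related shrinking projection method. In these analyses every halfspace contains the solution set. We know of no counterpart of (2) for (3).

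### 1.2 The effect of a level slightly below the optimal value

We ask what accuracy (3) can reach when

$$0\le f^*-\bar f\le\delta LD.\tag{5}$$

For $m=1$ the method differs from Polyak's only in the device that forces strong convergence, so a bound like (2) might be expected. The true bound is logarithmic.

Let $E_m(\delta)$ be the worst-case value of $(\inf_kf(x_k)-f^*)/(LD)$ when only active cuts are retained. We prove that, as $\delta\to0$,

$$E_1(\delta)\sim\frac2{\ln(1/\delta)},\qquad E_m(\delta)\asymp\Big(\ln\frac1\delta\Big)^{-1/(2-2^{1-m})}.$$

The exponents for $m=1,2,3,\dots$ are $1,\frac23,\frac47,\dots$, and they decrease to $\frac12$. To guarantee relative accuracy $\varepsilon$, one therefore needs on the order of $\varepsilon^{-1}$ correct digits of $f^*$ with one cut, $\varepsilon^{-3/2}$ digits with two cuts, and $\varepsilon^{-2}$ digits with an unrestricted number. Polyak's method needs on the order of $\ln(1/\varepsilon)$.

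The rule for discarding cuts also matters. If no cut is used for more than $m$ iterations, the exponents are $1,\frac34,\frac23,\dots$ instead.

The cause is the halfspace $W_k$. It aggregates all earlier cuts, and its multiplier can exceed one, so an old error can be magnified at every iteration.

Section 2 states the algorithm. Sections 3 and 4 prove the upper and lower bounds, and Sect. 4.4 explains the role of our assumptions. Section 5 concludes.

## 2 Preliminary material

We study Algorithm 1 of [4] without constraints, with a constant level and relaxation parameters $\lambda_k=1$, and with inactive cuts discarded.

**Algorithm 1**

**Step 0** (Initialization). Take $x_0$, a level $\bar f$ and $m\in\{1,2,\dots,\infty\}$. Put $k=0$, $I_0=\emptyset$ and $J_0=\{0\}$.

**Step 1** (Oracle). Obtain $f(x_k)$ and $g_k\in\partial f(x_k)$. Stop if $f(x_k)\le\bar f$.

**Step 2** (Projection). Stop if $X_k=\emptyset$. Otherwise define $x_{k+1}$ by (3).

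**Step 3** (Bundle). Let $I_{k+1}=\{j\in J_k:h_j(x_{k+1})=0\}$. Choose $J_{k+1}\subset I_{k+1}\cup\{k+1\}$ with $k+1\in J_{k+1}$ and $|J_{k+1}|\le m$. Increase $k$ by one and return to Step 1.

A *run* is the whole sequence of iterates, finite or infinite. Its *error* is $(\inf_kf(x_k)-f^*)/(LD)$, a number in $[0,1]$. For $\delta\in(0,1)$ we use the following notation.

- $E_m(\delta)$ is the supremum of the error over all spaces, problems, levels satisfying (5), and runs.
- $F_m(\delta)$ is the same supremum under the *window rule* $J_k\subset\{k-m+1,\dots,k\}$.
- $E_1(\delta;\mathbb R^n)$ is the supremum for $m=1$ and $\mathcal H=\mathbb R^n$.

We also write

$$\ell:=\ln(1/\delta),\qquad\gamma_m:=2-2^{1-m},\qquad\gamma_\infty:=2.$$

From now on $x_0=0$, and

$$r_k:=\|x_k\|,\quad d_k:=x_{k+1}-x_k,\quad s_k:=\|d_k\|,\quad w_k(x):=\langle x_k,x_k-x\rangle.$$

Thus $W_k=\{w_k\le0\}$. The number $v_k:=w_k(x_*)$ is positive exactly when $W_k$ cuts off $x_*$.

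**Lemma 2.1** *A point $x_{k+1}\in X_k$ satisfies (3) if and only if*

$$x_{k+1}=\alpha_kx_k-\sum_{j\in J_k}\mu_{kj}g_j\tag{6}$$

*for multipliers $\alpha_k,\mu_{kj}\ge0$ that vanish on the constraints inactive at $x_{k+1}$. In that case*

$$w_{k+1}=\alpha_kw_k+\sum_{j\in J_k}\mu_{kj}h_j.\tag{7}$$

*Proof* The first assertion is the Karush–Kuhn–Tucker theorem for finitely many affine constraints. Both sides of (7) are affine, vanish at $x_{k+1}$, and have the same gradient by (6). ∎

Since $w_0=0$, we take $\alpha_0=0$. Formula (7) shows that the products $\alpha_1\cdots\alpha_k$ govern the growth of $v_k$.

## 3 Upper bounds on the error

Fix a run with error $\varepsilon>0$ and a level satisfying (5). Algorithm 1 commutes with the replacement of $f$ by $x\mapsto(f(\varepsilon Dx)-\bar f)/(\varepsilon LD)$. Hence, with $B:=1+1/\varepsilon\in[2,2/\varepsilon]$, we may assume throughout this section that

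$$L=1,\quad\bar f=0,\quad f(x_k)\ge1\ \text{for all }k,\quad\|x_*\|\le B-1,\quad0\le\eta:=f^*\le\delta B.$$

In particular $h_j(x_*)\le\eta$ for every $j$. Because $x_{k+1}\in H_k\cap W_k$,

$$\langle g_k,d_k\rangle\le-1,\qquad s_k\ge1,\qquad s_k^2\le\langle x_{k+1},d_k\rangle\le r_{k+1}^2-r_k^2.\tag{8}$$

By Step 3,

$$j\in I_k\ \Longrightarrow\ h_j(x_i)=0\ \text{ for }j<i\le k.\tag{9}$$

Consequently $\langle g_i,d_j\rangle=0$ whenever $i<j$ both belong to $I_k$. Evaluating (7) at $x_k$ gives $\langle x_{k+1},d_k\rangle=\mu_{kk}f(x_k)$, and so

$$0<\mu_{kk}\le r_{k+1}^2-r_k^2.\tag{10}$$

### 3.1 Estimates for the multipliers

**Lemma 3.1** *If $I\subset I_k$ and $\mu_j\ge0$ for $j\in I$, then*

$$\sum_{j\in I}\mu_j\le\Big\|\sum_{j\in I}\mu_jg_j\Big\|\prod_{j\in I}(1+s_j).$$

*Proof* Let $b=\sum_{j\in I}\mu_jg_j$. For $j\in I$, relations (8) and (9) give

$$-s_j\|b\|\le\langle b,d_j\rangle\le-\mu_j+s_j\sum_{i>j}\mu_i.$$

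Hence $\|b\|+\sum_{i\ge j}\mu_i\le(1+s_j)(\|b\|+\sum_{i>j}\mu_i)$. Iterating this inequality proves the lemma. ∎

The next lemma is the source of the exponents. It shows that each retained cut can reduce the distance from $x_k$ to the cone of subgradients at most to its square root.

**Lemma 3.2** *Let $k\ge1$ and $I\subset I_k$, and let $K_I$ be the convex cone generated by $\{g_j:j\in I\}$, with $K_\emptyset=\{0\}$. Then*

$$\operatorname{dist}(x_k,K_I)\ge r_k^{\,2^{-|I|}}\qquad\text{and}\qquad\operatorname{dist}(x_k,K_I)\ge r_k\prod_{j\in I}(1+s_j)^{-1}.$$

*Proof* Both claims are trivial for $I=\emptyset$. Otherwise let $j=\max I$ and $I'=I\setminus\{j\}$. By induction it suffices to prove

$$\operatorname{dist}(x_k,K_{I'})\le\min\big\{\operatorname{dist}(x_k,K_I)^2,\ (1+s_j)\operatorname{dist}(x_k,K_I)\big\}.\tag{11}$$

Write the projection of $x_{j+1}$ onto $K_I$ as $y+\nu g_j$, with $y\in K_{I'}$ and $\nu\ge0$. Put $\sigma=\|x_{j+1}-y-\nu g_j\|$. Since $\langle y,d_j\rangle=0$, we get from (8)

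$$s_j\sigma\ge\langle x_{j+1}-y-\nu g_j,d_j\rangle\ge s_j^2+\nu.$$

Thus $\sigma\ge s_j\ge1$, and

$$\operatorname{dist}(x_{j+1},K_{I'})\le\sigma+\nu\le\sigma+s_j(\sigma-s_j)\le\min\{\sigma^2,(1+s_j)\sigma\}.$$

By (9), $x_k-x_{j+1}$ is orthogonal to $K_I$. Passing from $x_{j+1}$ to $x_k$ therefore adds the same number $\tau=r_k^2-r_{j+1}^2\ge0$ to the squared distances to $K_I$ and to $K_{I'}$. Now (11) follows from $\sigma^4+\tau\le(\sigma^2+\tau)^2$ and $(1+s_j)^2\sigma^2+\tau\le(1+s_j)^2(\sigma^2+\tau)$. ∎

For $k\ge1$ put $\rho_k:=\operatorname{dist}(x_k,K_{J_k\setminus\{k\}})$. Since $r_k\ge1$, Lemma 3.2 gives $\rho_k\ge1$.

**Lemma 3.3** *If $\alpha_k>1$, then*

$$\langle x_k,d_k\rangle=0,\qquad s_k\le\mu_{kk}\le s_k^2,\qquad\alpha_k\le1+s_k^2/\rho_k.$$

*Proof* The constraint $W_k$ is active at $x_{k+1}$, so $\langle x_k,d_k\rangle=0$. Then (10) gives $\mu_{kk}\le s_k^2$.

If $j<k$ and $\mu_{kj}>0$, then $h_j$ vanishes at both $x_k$ and $x_{k+1}$. Hence $\zeta=(\alpha_k-1)x_k-\sum_{j<k}\mu_{kj}g_j$ is orthogonal to $d_k$. By (6), $\zeta-d_k=\mu_{kk}g_k$, so both $\|\zeta\|$ and $s_k$ are at most $\mu_{kk}$. Finally, $\|\zeta\|\ge(\alpha_k-1)\rho_k$. ∎

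### 3.2 Error analysis

By (8), $r_k$ is increasing and $r_k^2\ge k$. There is thus a last index $N$ of the run with $r_N\le B$, and $N\le B^2$. Define

$$A:=\prod_{k<N}\max\{1,\alpha_k\},\qquad\Lambda:=\max_{k\le N}\prod_{j\in I_k}(1+s_j).$$

We write $t^+=\max\{t,0\}$.

**Proposition 3.4** *We have*

$$v_N^++3\eta\Lambda B>\frac1{3B}\tag{12}$$

*and*

$$\ell\le\ln A+\ln\Lambda+\ln(15B^5).\tag{13}$$

*Proof* The set $Q=W_N\cap\bigcap_{j\in J_N\setminus\{N\}}H_j$ is a polyhedral cone with apex $x_N$. Let $y=P_Q(x_*)$ and $e=\|x_*-y\|$. We claim that

$$e\le v_N^++2\eta\Lambda B.$$

If $N=0$, then $e=0$. Otherwise the optimality conditions give $x_*-y=-\alpha x_N+\sum_j\mu_jg_j$, with nonnegative multipliers supported on constraints active at $y$. Taking the inner product with $x_*-y$,

$$e^2=\alpha v_N+\sum_j\mu_jh_j(x_*)\le\alpha v_N^++\eta\sum_j\mu_j.$$

Here $\alpha\le\alpha\rho_N\le e$. By Lemma 3.1, $\sum_j\mu_j\le\Lambda(e+\alpha r_N)\le2\Lambda Be$. The claim follows.

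Let $\xi$ be the left side of (12), so that $h_N(y)\le\eta+e\le\xi$. Suppose that $\xi\le1/(3B)$. The point $y'=x_N+(y-x_N)/(1-\xi)$ lies in $Q$ and satisfies

$$h_N(y')=\frac{h_N(y)-\xi f(x_N)}{1-\xi}\le0,\qquad\|y'\|\le\frac{B-1+\xi+\xi B}{1-\xi}\le B.$$

Hence $X_N\ne\emptyset$ and $r_{N+1}\le B$, contrary to the choice of $N$. This proves (12).

For $k<N$, the positive multipliers $\mu_{kj}$ are indexed by elements of $I_{k+1}$. Lemma 3.1 and (6) give $\sum_j\mu_{kj}\le2\Lambda B\max\{1,\alpha_k\}$. Evaluating (7) at $x_*$, we obtain

$$v_{k+1}^+\le\max\{1,\alpha_k\}\,(v_k^++2\eta\Lambda B).$$

Since $v_0=0$, it follows that $v_N^+\le2\eta\Lambda AB^3$. Then (12) gives $15\eta\Lambda AB^4>1$, and $\eta\le\delta B$ yields (13). ∎

**Theorem 3.5** *For $\delta\in(0,1)$ the following bounds hold.*

(i) *$E_m(\delta)\le16\,\ell^{-1/\gamma_m}$ for every $m\in\{1,2,\dots,\infty\}$.*

(ii) *$E_1(\delta)\le(2+o(1))/\ell$ as $\delta\to0$.*

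(iii) *$F_m(\delta)\le C_m\,\ell^{-(m+1)/(2m)}$ for finite $m$, where $C_m$ depends only on $m$.*

(iv) *$E_1(\delta;\mathbb R^2)\le4\delta^{1/5}$.*

*Proof* For $1\le\gamma\le2$, $1\le r\le r'$ and $\Delta=r'^\gamma-r^\gamma$, we have

$$\frac{r'^2-r^2}{r^{2-\gamma}}=r^\gamma\Big[\Big(1+\frac\Delta{r^\gamma}\Big)^{2/\gamma}-1\Big]\le2\Delta+\Delta^2.\tag{14}$$

(i) Let $\gamma=\gamma_m$ and $\theta=2-\gamma$. Lemma 3.2 gives $\rho_k\ge r_k^\theta$ for $k\ge1$. By Lemma 3.3, (8) and (14),

$$\alpha_k\le(1+r_{k+1}^\gamma-r_k^\gamma)^2\le\exp\big(2(r_{k+1}^\gamma-r_k^\gamma)\big).$$

Hence $\ln A\le2B^\gamma$.

For $k\le N$ we have $|I_k|\le\min\{m,B^2\}$ and $\sum_{j\in I_k}s_j^2\le B^2$. The Cauchy–Schwarz inequality gives $\ln\Lambda\le B\min\{\sqrt m,B\}$. This is at most $2B^\gamma$: the case $m=\infty$ is clear, and otherwise $\min\{\sqrt m,B\}\le m^{\theta/2}B^{1-\theta}\le2B^{1-\theta}$.

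Also $\ln(15B^5)\le4B$. So (13) gives $\ell\le8B^\gamma\le8(2/\varepsilon)^\gamma$, which proves (i).

(ii) For $m=1$ we have $\ln A\le2B$ and $\Lambda\le2B$. Thus $\ell\le2B+\ln(30B^6)$, and $1/\varepsilon\ge(1/2-o(1))\ell$.

(iii) Let $\gamma=2m/(m+1)$. For $m\le k<N$ put $r=r_{k-m+1}$ and $\sigma^2=r_{k+1}^2-r^2$. The window rule gives $1\le s_j\le\sigma$ for all $j\in J_k$. We use Lemma 3.3, the second bound of Lemma 3.2, and (14) with $r'=r_{k+1}$:

$$\alpha_k\le1+\frac{(2\sigma)^{m+1}}r\le\Big(1+\frac{4\sigma^2}{r^{2-\gamma}}\Big)^{(m+1)/2}\le(1+4\Delta)^{m+1}.$$

Therefore $\ln\max\{1,\alpha_k\}\le4(m+1)(r_{k+1}^\gamma-r_{k-m+1}^\gamma)$. These terms sum to at most $4m(m+1)B^\gamma$. Each of the at most $m$ remaining factors of $A$ is at most $1+B^2$, and $\ln\Lambda\le mB$. By (13), $\ell$ is at most a multiple of $B^\gamma$ depending only on $m$.

(iv) Suppose that $21\eta B^4\le1$. We show by induction that $v_k\le\eta r_k^2$ for $k\le N$, using

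$$v_{k+1}=\alpha_kv_k+\mu_{kk}h_k(x_*).$$

If $\alpha_k\le1$, the induction step follows from (10). It remains to exclude the case in which $\alpha_k>1$ and $v_{k+1}>0$.

In that case Lemma 3.3 gives $\mu_{kk}\le B^2$ and $\alpha_k/\mu_{kk}\le2B$. From $v_{k+1}>0$, $v_k\le\eta B^2$ and $h_k(x_*)\le\eta$ we deduce

$$|v_k|\le\eta B^2,\qquad|h_k(x_*)|\le2\eta B^3.$$

The vectors $x_k/r_k$ and $d_k/s_k$ form an orthonormal basis of the plane. Let $(p,q)$ be the coordinates of $x_*-x_{k+1}$ in this basis. Since $v_k=-pr_k$, we have $|p|\le\eta B^2$. Since $h_k(x_*)=\langle g_k,x_*-x_{k+1}\rangle$ and $|\langle g_k,d_k\rangle|\ge1$, we have

$$|q|\le s_k(|h_k(x_*)|+|p|)\le3\eta B^4.$$

Then $f(x_{k+1})\le\eta+|p|+|q|<1$, a contradiction.

Thus $v_N^+\le\eta B^2$. With $\Lambda\le2B$, inequality (12) gives $21\eta B^3>1$, contradicting our supposition. Hence $21\delta B^5\ge21\eta B^4>1$, and (iv) follows from $\varepsilon\le2/B$. ∎

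## 4 Lower bounds on the error

Our examples prescribe the iterates and the cuts first. The function is then recovered as a maximum of affine pieces, as is customary in lower complexity bounds [12].

**Lemma 4.1** *Let $x_0=0,x_1,\dots$ be a finite or infinite sequence. Let $h_k$ be $L$-Lipschitz affine functions with $h_k(x_k)=1$ and $h_k(x_j)\le1$ for all $j,k$. Suppose that Steps 2 and 3, applied to these cuts, generate exactly this sequence. Suppose also that*

$$\|x_*\|\le D,\qquad h_0(x_*)=\eta\in(0,1),\qquad h_k(x_*)\le0\quad(k\ge1).$$

*Then the sequence is a run of Algorithm 1 on a problem (1) with $f^*-\bar f=\eta$, and its error is $(1-\eta)/(LD)$.*

*Proof* Take $f=\max\{\eta,\sup_kh_k\}$ and $\bar f=0$. This function is finite, convex and $L$-Lipschitz, and $f^*=f(x_*)=\eta$. Moreover $f(x_k)=h_k(x_k)=1$, so $h_k$ is a cut of $f$ at $x_k$. ∎

### 4.1 Runs with orthogonal steps

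Let $e_0,e_1,\dots$ be orthonormal. Put $s_0=1$ and $u_0=0$. For $k\ge1$ choose $s_k\ge1$ and a unit vector $u_k$ that is a nonnegative combination of $e_0,\dots,e_{k-1}$. Define

$$x_k=\sum_{i<k}s_ie_i,\qquad g_k=u_k-e_k/s_k,\qquad h_k(x)=1+\langle g_k,x-x_k\rangle.\tag{15}$$

Then $w_k(x_{k+1})=0$, and

$$h_k(x_j)=0\quad(j>k),\qquad h_k(x_j)=1-\langle u_k,x_k-x_j\rangle\le1\quad(j\le k).$$

All constraints of $X_k$ are thus active at $x_{k+1}$. To verify (3), it is enough to exhibit (6) with nonnegative coefficients. For $k=0$ we have $x_1=-g_0$. If $u_k=x_k/r_k$, then

$$x_{k+1}=(1+s_k^2/r_k)\,x_k-s_k^2g_k.\tag{16}$$

**Proposition 4.2** *Let $\delta\le1/2$ and $N\ge2$. For $1\le k<N$, let $s_k,u_k$ be as above, and let the bundles satisfy $k\in J_k\subset J_{k-1}\cup\{k\}$, $0\notin J_k$ and $|J_k|\le m$. Assume that (6) holds with nonnegative coefficients and that*

$$\alpha_1\cdots\alpha_{N-1}\ge r_N/\delta.\tag{17}$$

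*Put $s=\min_{1\le k<N}s_k$. Then the data extend, with $J_k=\{k\}$ for $k\ge N$, to an infinite run that satisfies (5) and has error at least*

$$\frac{1-\delta}{\sqrt{1+s^{-2}}\,\big((1+1/s)r_N+1\big)}\ge\frac1{9r_N}.$$

*Proof* For $k\ge N$ take $s_k=s$ and $u_k=x_k/r_k$, so that (16) applies. Let $\eta=r_N/(\alpha_1\cdots\alpha_{N-1})\le\delta$. Define $z=\sum_{k<N}z_ke_k$ recursively by

$$z_0=\eta,\qquad z_k=s_k\Big\langle u_k,\sum_{i<k}z_ie_i\Big\rangle\ge0,$$

and put $x_*=x_N-z$. For $k<N$ we have $h_k(x_*)=-\langle g_k,z\rangle$. This equals $\eta$ for $k=0$, and $0$ for $1\le k<N$.

By (7), $v_1=\eta$ and $v_N=\alpha_1\cdots\alpha_{N-1}\eta=r_N$. For $k\ge N$ it follows that

$$v_k=r_k^2-r_N^2+r_N\ge r_k,\qquad h_k(x_*)=1-v_k/r_k\le0.$$

Finally, $\sum_{k<N}s_kz_k=v_N=r_N$, so $\|z\|\le\sum_kz_k\le1+r_N/s$. Apply Lemma 4.1 with $L=\sqrt{1+s^{-2}}$ and $D=(1+1/s)r_N+1$. Condition (5) holds because $LD\ge1$. ∎

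It remains to make the product in (17) large while $r_N$ stays small. We do this first under the window rule.

**Lemma 4.3** *For every integer $M\ge1$ and every $m\in\{1,2,\dots,\infty\}$, there are data as in Proposition 4.2, apart from (17), that obey the window rule and satisfy*

$$\alpha_1\cdots\alpha_{N-1}\ge2^M,\qquad r_N\le8M^{1/2+1/(2m)}.$$

*Proof* Let $p=\min\{m,M\}$, and let $N-1$ be the least multiple of $p$ that is at least $M$. Then $N\le2M$. Take $s_k=T:=2N^{1/(2p)}$ for $1\le k<N$.

Split $\{1,\dots,N-1\}$ into blocks $\{a,\dots,a+p-1\}$. Within a block take $J_k=\{a,\dots,k\}$, $u_a=x_a/r_a$, and $u_k=e_{k-1}$ for $k>a$.

Let $S_0=0$ and $S_q=T^2+\dots+T^{q+1}$. Repeated use of $e_k=T(u_k-g_k)$ gives

$$x_{a+q}=(1+S_q/r_a)\,x_a-\sum_{i<q}S_{q-i}\,g_{a+i}\qquad(0\le q\le p).$$

Thus (6) holds for $k=a+q$, $0\le q<p$, with

$$\alpha_k=\frac{r_a+S_{q+1}}{r_a+S_q},\qquad\mu_{k,a+i}=S_{q+1-i}-\alpha_kS_{q-i}\quad(0\le i\le q).$$

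For $i=q$ this multiplier equals $S_1>0$. For $i<q$ it is nonnegative, because $\alpha_k\le S_{q+1}/S_q$ and the ratio $S_{q+1}/S_q=T+T^2/S_q$ decreases with $q$.

Since $r_a\le T\sqrt N$, the product of the $\alpha_k$ over a block is

$$1+S_p/r_a\ge T^p/\sqrt N=2^p.$$

Finally, $r_N\le T\sqrt N\le4M^{1/2+1/(2p)}$. If $p<m$, then $p=M$ and $M^{1/(2p)}\le2$. ∎

For $m\ge2$, keeping an old cut for a long time produces faster growth. In the next construction the bundle is a stack, and every iteration doubles $v_k$.

**Lemma 4.4** *For integers $M\ge1$ and $1\le m\le\sqrt M$, there are data as in Proposition 4.2, apart from (17), with $N=M+1$ and*

$$\alpha_1=\dots=\alpha_M=2,\qquad r_N\le192\,M^{1/\gamma_m}.$$

*Proof* We maintain a stack $\Sigma_k$ of indices, with $\Sigma_1=\emptyset$. At iteration $k\in\{1,\dots,M\}$ put

$$J_k=\Sigma_k\cup\{k\},\qquad y_k=x_k-\sum_{j\in\Sigma_k}s_j^2g_j,\qquad s_k^2=\|y_k\|,\qquad u_k=\frac{y_k}{\|y_k\|}.$$

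Call $t(k):=m-|J_k|$ the *height* of $k$. To obtain $\Sigma_{k+1}$, push $k$ onto the stack, and then repeatedly pop the top index $a$ for as long as

$$t(a)=0\qquad\text{or}\qquad\sum_{a<i\le k}s_i^2\ge4^{t(a)}s_a^2.\tag{18}$$

An index of height zero is popped at once, so $|J_k|\le m$.

*The data have the required form.* By (15), $s_k^2g_k=y_k-s_ke_k$. If $\Sigma_k=\emptyset$, then $y_k=x_k$. If $a$ is the top of $\Sigma_k$, then $\Sigma_k=\Sigma_a\cup\{a\}$, and so

$$y_k=y_a+(x_k-x_a)-s_a^2g_a=2s_ae_a+\sum_{a<i<k}s_ie_i.\tag{19}$$

By induction, $y_k$ is a nonnegative combination of $e_0,\dots,e_{k-1}$, and $1\le s_k^2\le2r_k$. Furthermore,

$$x_{k+1}=x_k+y_k-s_k^2g_k=2x_k-\sum_{j\in J_k}s_j^2g_j,$$

which is (6) with $\alpha_k=2$.

*Steps of height zero are short.* An index of height $m-1$ has $s_k^2=r_k\le r_N$. For any other index $k$, the top $a$ of $\Sigma_k$ has height $t=t(k)+1$, and (18) failed for $a$ after iteration $k-1$. Hence (19) gives $s_k^4\le(4+4^t)s_a^2$, and so

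$$\log_2s_k^2\le t+1+\tfrac12\log_2s_a^2.$$

We apply this along the stack and use $\sum_{t\ge1}(t+1)2^{1-t}=6$. Every index of height zero then satisfies

$$s_k^2\le64\,r_N^\theta,\qquad\theta:=2^{1-m}.$$

*The other steps contribute little.* Distinct indices of the same height occupy the stack during disjoint periods. By (18), the popped indices of height $t\ge1$ therefore contribute at most $4^{-t}r_N^2$ to $\sum_ks_k^2$. Summed over $t$, this is at most $r_N^2/3$. At most $m-1$ indices are never popped, and each contributes at most $2r_N$. Thus

$$r_N^2=1+\sum_{k=1}^Ms_k^2\le\tfrac13r_N^2+2m\,r_N+64M\,r_N^\theta.$$

It follows that $r_N\le6m$ or $r_N^{\gamma_m}\le192M$. Since $m\le\sqrt M\le M^{1/\gamma_m}$, either alternative gives the stated bound. ∎

### 4.2 The exact order of the error

The constructions above match the estimates of Sect. 3.

**Theorem 4.5** *There are absolute constants $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$,*

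$$c\,\ell^{-1/\gamma_m}\le E_m(\delta)\le16\,\ell^{-1/\gamma_m}\qquad(m=1,2,\dots,\infty),$$

$$c\,\ell^{-(m+1)/(2m)}\le F_m(\delta)\le C_m\,\ell^{-(m+1)/(2m)}\qquad(m=1,2,\dots).$$

*Moreover, $\lim_{\delta\to0}E_1(\delta)\ln(1/\delta)=2$. All these lower bounds are realized by infinite runs with $f(x_k)=f(x_0)$ for every $k$.*

*Proof* The upper bounds are in Theorem 3.5. Let $M=\lceil2\ell\rceil$. In Lemmas 4.3 and 4.4 we have $r_N\le192M$, while $2^M\delta\ge e^{(2\ln2-1)\ell}$. Hence (17) holds for all $\delta$ below an absolute constant, and Proposition 4.2 gives an error of at least $1/(9r_N)$.

Lemma 4.3 now yields the bound for $F_m$, and Lemma 4.4 yields the bound for $E_m$ when $m\le\sqrt M$. If $m>\sqrt M$, then $M^{1/(2m)}\le2$, and Lemma 4.3 gives $r_N\le16\sqrt M\le16M^{1/\gamma_m}$.

For the limit, fix $s\ge1$ and take $s_k=s$, $u_k=x_k/r_k$ and $J_k=\{k\}$ for all $k\ge1$. Then $r_k^2=1+(k-1)s^2$, and by (16),

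$$\ln(\alpha_1\cdots\alpha_{N-1})=\sum_{k=1}^{N-1}\ln(1+s^2/r_k)\sim2r_N\qquad(N\to\infty).$$

The least $N$ satisfying (17) therefore has $r_N\sim\ell/2$ as $\delta\to0$. By Proposition 4.2,

$$\liminf_{\delta\to0}\ \ell\,E_1(\delta)\ge\frac2{(1+1/s)\sqrt{1+s^{-2}}}.$$

Letting $s\to\infty$ completes the proof. ∎

A single violation of (4) does the same damage.

**Corollary 4.6** *The lower bounds of Theorem 4.5 also hold for variable levels with $f^*-\delta LD\le f_0^{\rm lev}<f^*$ and $f_k^{\rm lev}=f^*$ for all $k\ge1$.*

*Proof* In Proposition 4.2 use instead $f=\max\{0,\ h_0-\eta,\ \sup_{k\ge1}h_k\}$, for which $f^*=f(x_*)=0$. For $k\ge1$ we have $f(x_k)=1$ and $h_k(0)=1-\langle u_k,x_k\rangle\le0$. Hence $f(x_0)=1-\eta$. The levels $-\eta,0,0,\dots$ produce the same cuts as before. Since $0\notin J_k$ for $k\ge1$, the sets $X_k$ and the iterates are unchanged. ∎

### 4.3 One cut in fixed dimension

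The preceding examples use a new direction at every iteration. We now show that the Hölder bound of Theorem 3.5(iv) fails already in dimension three.

**Lemma 4.7** *Let $D\ge100$ and $2\le N\le D^2/100$. Suppose that $y_1,\dots,y_N\in\mathbb R^q$, $q\ge0$, satisfy*

$$\|y_k\|\le D/20,\qquad\|y_{k+1}-y_k\|\le1/4,$$

*and $\|y_k-y_j\|^2\ge\frac32|k-j|$ whenever $|k-j|>D/10$. Then $E_1(\delta;\mathbb R^{q+3})\ge1/(12D^2)$ for $5^{1-N}\le\delta<1$.*

*Proof* We work in $\mathbb R\times\mathbb C\times\mathbb R^q$, with $x_*=(D,0,0)$. For $1\le k\le N$ put

$$r_k^2=\frac{D^2}2+k,\qquad c_k=\frac{r_k^2-5^{k-N}}D,\qquad\varrho_k^2=r_k^2-c_k^2-\|y_k\|^2,$$

and let $x_k=(c_k,\varrho_ke^{\mathrm i\varphi_k},y_k)$, with angles to be chosen. Then $\|x_k\|=r_k$ and $w_k(x_*)=5^{k-N}$.

*Choice of the angles.* We have $D/2\le c_k\le0.51D$, and hence $\varrho_k\ge D/3$. Also $|c_{k+1}-c_k|\le1/D$ and $|\varrho_{k+1}^2-\varrho_k^2|\le3+D/40$, which gives $|\varrho_{k+1}-\varrho_k|\le1/12$. Therefore

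$$\|x_{k+1}-x_k\|^2=\beta_k+4\varrho_k\varrho_{k+1}\sin^2\frac{\varphi_{k+1}-\varphi_k}2,$$

where $\beta_k\in[0,0.07]$ does not depend on the angles. Choose $\varphi_{k+1}-\varphi_k\in(0,\pi)$ so that $\|x_{k+1}-x_k\|=1$. Each increment then lies between $0.96/\max\{\varrho_k,\varrho_{k+1}\}$ and $5/D$.

If $|k-j|\le D/10$, the radii with indices between $j$ and $k$ differ by a factor of at most $1.025$, and $|\varphi_k-\varphi_j|\le1/2$. Since $2\sin(\varphi/2)\ge0.98\varphi$ on $[0,1/2]$, we get $\|x_k-x_j\|\ge0.9|k-j|$. Together with the assumption on the $y_k$, this gives

$$\|x_k-x_j\|^2\ge\tfrac32|k-j|\qquad(1\le j,k\le N,\ |k-j|\ge2).\tag{20}$$

For $1\le j,k\le N$ we have $2w_k(x_j)=k-j+\|x_k-x_j\|^2$. Thus $w_k(x_j)\ge0$ and $w_k(x_{k+1})=0$.

*The cuts.* Define

$$h_0=w_1/r_1^2,\qquad h_k=w_{k+1}-5w_k\quad(1\le k<N),\qquad h_N=1-w_N.$$

These functions are $6D$-Lipschitz, and $h_k(x_k)=1$. Also $0<h_0(x_*)\le5^{1-N}$, and $h_k(x_*)=0$ for $k\ge1$.

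For $k<N$ we have $x_{k+1}\in W_k\cap H_k\subset W_{k+1}$. As $x_{k+1}$ is the point of least norm in $W_{k+1}$, it satisfies (3). The set $W_N\cap H_N$ is empty, so the sequence ends at $x_N$.

It remains to check that $h_k(x_j)\le1$. For $k=N$ this follows from $w_N(x_j)\ge0$. For $k=0$ it amounts to $\langle x_1,x_j\rangle\ge0$. This holds because $c_j^2\ge r_j^2/2$, so that every $x_j$ with $j\ge1$ makes an angle of at most $\pi/4$ with $x_*$.

Let $1\le k<N$. Then $h_k(0)<0$ and $h_k(x_{k+1})=0$. For $j\notin\{0,k,k+1\}$ put $p=k-j$ and $d=\|x_k-x_j\|$. The triangle inequality gives

$$2h_k(x_j)\le p+1+(d+1)^2-5(p+d^2)=2+2d-4(p+d^2).$$

If $p\ge1$, the right side is at most $2$. If $p\le-2$, then (20) gives $p+d^2\ge d^2/3$ and $d\ge\sqrt3$, with the same conclusion. Lemma 4.1 with $L=6D$ now proves the claim. ∎

**Theorem 4.8** *There is an absolute constant $c>0$ such that, for all sufficiently small $\delta$,*

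$$E_1(\delta;\mathbb R^n)\ge c\,\ell^{-2}\quad(n\ge3),\qquad E_1(\delta;\mathbb R^n)\ge c\,\ell^{-1}\quad(n\ge9).$$

*Proof* By adding unused coordinates, it suffices to treat $n=3$ and $n=9$. Take $N=\lceil2\ell\rceil$, so that $5^{1-N}\le\delta$. For $n=3$, apply Lemma 4.7 with $q=0$ and $D=10N$.

For $n=9$ we use a lacunary curve, following the idea behind Assouad's embedding theorem [1]. Let $b_0,b_1,b_2$ be the standard basis of $\mathbb C^3=\mathbb R^6$, and set

$$y_k=25\sum_{8\le t\le\log_4N}2^t\,e^{\mathrm ik/4^t}\,b_{t\bmod3},\qquad D=1000\sqrt N.$$

Then $\|y_k\|\le50\sqrt N=D/20$ and $\|y_{k+1}-y_k\|\le50\cdot2^{-8}<1/4$.

Let $|k-j|>D/10$. For large $N$ we have $4^t\le|k-j|<4^{t+1}$ for some $t$ in the range of summation. In coordinate $t\bmod3$ of $(y_k-y_j)/25$, the term with index $t$ has modulus at least $2^{t+1}\sin\frac12$. The terms with smaller indices contribute at most $\frac27\,2^t$, and those with larger indices at most $\frac47\,2^t$. Since $2\sin\frac12-\frac67>\frac1{10}$,

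$$\|y_k-y_j\|\ge\tfrac52\,2^t\ge\tfrac54\sqrt{|k-j|}.$$

Lemma 4.7 applies and gives the second bound. ∎

### 4.4 Some comments and comparisons

**Size of the effect.** Take $m=1$ and $N=54$ in the construction of Lemma 4.4. Then $r_{k+1}^2=r_k^2+r_k$, so $r_N\le27.5$. Define $x_*$ as in Proposition 4.2, with $\eta=2^{-53}r_N$. The ratio $v_k/r_k$ increases to $1$, so $z_k=s_kv_k/r_k\le s_k$ for $k\ge1$, and hence $\|x_*\|\le r_N$. With $L=\sqrt2$ and $D=r_N$ we obtain

$$E_1(2^{-53})>1/40.$$

A level error of the size of the double precision unit roundoff can thus cost more than $2.5\%$ of $LD$, even if all other operations are exact.

**Constraints and inactive cuts.** Neither restriction can simply be dropped from Theorem 3.5. For $f(x)=1-x$ on the feasible set $[0,1]$, any negative level makes the first projection set empty.

For inactive cuts, take $f(a,b)=\max\{|a-1|,(4-a-b)/5\}$, so that $f^*=0$, and the level $-\eta$ with $0<\eta<1/2$. If all cuts are kept, the iterates are $(0,0)$, $(1+\eta,0)$ and $(2+5\eta/2)(1,1)$. The third cut contradicts the first, and all three function values exceed $1/2$. In both examples the error does not tend to zero with $\delta$.

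The lower bounds of Theorem 4.5 do not depend on discarding anything: in (15) every cut stays active, and retaining additional cuts leaves the iterates unchanged.

**Damping.** The algorithm of [4] also permits the cuts $\lambda(f(x_j)-\bar f)+\langle g_j,x-x_j\rangle\le0$ with $0<\lambda<1$. Let $\bar f<f^*$. Such a cut contains all solutions whenever

$$f(x_j)-f^*\ge\frac\lambda{1-\lambda}(f^*-\bar f).$$

If every iterate satisfied this inequality, the arguments of [4, Proposition 2.1 and Lemma 2.5] would give an infinite run with $\sum_ks_k^2\le D^2$. This is impossible, since $s_k\ge\lambda(f^*-\bar f)/L$. Hence the error is at most $\lambda\delta/(1-\lambda)$. Any fixed damping restores a linear bound, and the logarithmic laws belong to the usual choice $\lambda=1$.

## 5 Concluding comments

For unconstrained Lipschitz problems, undamped cuts and bundles of active cuts, we have quantified how strongly the algorithm of [4] depends on the inequality $f_k^{\rm lev}\ge f^*$.

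- With one cut, the halfspace responsible for strong convergence turns Polyak's error bound $\delta$ into $(2+o(1))/\ln(1/\delta)$. One wrong level is enough.
- With $m$ cuts the exponent of the logarithm is $1/(2-2^{1-m})$, or $(m+1)/(2m)$ under the window rule. In the worst case, a larger bundle is more sensitive to the level.

When $f^*$ is known only approximately, these results favour rounding the level upward or damping the cuts. We have not determined the leading constants for $m\ge2$, the best Hölder exponent in the plane, or the exact order of $E_1(\delta;\mathbb R^n)$ for $3\le n\le8$.

## References

1. Assouad, P.: Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France 111, 429–448 (1983)
2. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. 26, 248–264 (2001)
3. Bello Cruz, J.Y., Iusem, A.N.: A strongly convergent method for nonsmooth convex minimization in Hilbert spaces. Numer. Funct. Anal. Optim. 32, 1009–1018 (2011)
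4. Bello Cruz, J.Y., de Oliveira, W.: Level bundle-like algorithms for convex optimization. J. Glob. Optim. 59, 787–809 (2014)
5. Ben-Tal, A., Nemirovski, A.: Non-Euclidean restricted memory level method for large-scale convex optimization. Math. Program. 102, 407–456 (2005)
6. Devanathan, N., Boyd, S.: Polyak minorant method for convex optimization. arXiv:2310.07922
7. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
8. Kimura, Y.: Calculation errors of the iterative sequence in a geodesic space. RIMS Kôkyûroku, no. 2011
9. Kiwiel, K.C.: Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities. Math. Program. 69, 89–109 (1995)
10. Lee, J.: Projection compensates for an overestimated Polyak target. arXiv:2612.04757
11. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. 69, 111–147 (1995)
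12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
13. Orabona, F., D'Orazio, R.: New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219
14. Pang, C.H.J.: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247
15. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. 9(3), 14–29 (1969)
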